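# A Short Proof of the Precise Classification Accuracies of Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javanmard and Soltanolkotabi found the threshold for robust separability of a Gaussian mixture, and the limiting accuracies of adversarially trained linear classifiers on both sides of it. We prove their three main theorems by one short argument, for isotropic and anisotropic features. The statistics attainable by a classifier are described by a convex cone of dimension at most five, which does not depend on the loss. Each theorem becomes a convex program on this cone, and the known scalar minimax formulas are Lagrangians of these programs.

## 1 Introduction

A classifier that is accurate on clean inputs may fail on slightly perturbed ones. Adversarial training [MMS+18] responds by fitting the worst perturbation of each training point. This changes the accuracy on both kinds of input, in a way that depends delicately on the sample size and on the adversary.

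Javanmard and Soltanolkotabi [JS22] computed this dependence exactly for linear classifiers on a two-component Gaussian mixture. They treat the separability threshold, the separable regime and the non-separable regime by three applications of the convex Gaussian minimax theorem (CGMT). Each application produces a high-dimensional auxiliary problem, and most of the work lies in reducing that problem to scalars. We show that this reduction can be skipped.

### 1.1 Contributions

We prove Theorems 6.1, 6.3 and 6.4 of [JS22] and their isotropic versions, Theorems 4.1, 4.3 and 4.5. A few corrections that the printed statements require are listed in Remark 3.4.

The probabilistic core is one proposition that serves all three theorems. It rests on Gordon's comparison inequality and Gaussian concentration, and it uses no lemma of [JS22]. The proof needs no conjugate of the loss, no projection formulas, no uniform convergence of auxiliary objectives and no boundedness ansatz.

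Existence and uniqueness of the scalar solution are proved without smoothness, growth or strict convexity conditions on the loss. In [JS22], uniqueness is derived from strict convexity of the expected Moreau envelope $L(s,b,\tau)$. For the hinge loss that function is positively homogeneous in $(s,1-b,\tau)$, so a different argument is needed.

### 1.2 Related work

**Precise analysis of adversarial training.** Taheri, Pedarsani and Thrampoulidis [TPT20] obtained related formulas concurrently with [JS22], also by scalarizing an auxiliary problem. Vilucchio et al. [VTLK24] study the choice of regularizer.

**Gaussian comparison and variational formulas.** Lemma A.3 is a feasibility form of the CGMT [TOH15]. Its first half goes back to Gordon [G85], and the duality giving its second half to Stojnic [S13]; see also [HR22].

The closest antecedents of Proposition A.4 are two. Montanari and Zhou [MZ22] show that projections of a Gaussian sample lie in a Wasserstein ball of radius $\delta^{-1/2}$, and they relate risk minimization to the set of attainable laws. Zhou et al. [ZKS+22] prove sharp Moreau envelope bounds in terms of localized Gaussian widths.

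Studying the scalar problem through a convex program in $L^2$ is an idea of [MRSY19], developed in [BK23, KB25]. A version of our function $R$ appears in [BK23, Lemma 2.3]. Compactness for set convergence is classical [RW98, Chapter 4].

What we add is the loss-independent limit cone, the uniqueness argument based on it, and the identification of the formulas of [JS22] as its Lagrangians.

## 2 Problem formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm and $g$ for a standard normal variable with distribution function $\Phi$. The space $L^2$ consists of the square integrable functions of $g$, with norm $\|v\|=(\mathbb Ev^2)^{1/2}$. "With high probability" means with probability tending to one.

### 2.1 Data model and asymptotic setting

The pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le n$, are i.i.d., with $x_i\sim\mathsf N(y_i\mu,\Sigma)$ given $y_i$. Perturbations have $\ell_p$ norm at most $\varepsilon$, and $1/p+1/q=1$. Put $\tilde\mu=\mu/|\mu|$ and $P^\perp=I-\tilde\mu\tilde\mu^{\mathsf T}$. The following holds throughout; it collects Assumptions 1, 2 and 5 of [JS22].

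**Assumption 1.** We have $n/d\to\delta\in(0,\infty)$ and $|\mu|\to V\in(0,\infty)$. The matrix $\Sigma$ is positive definite with bounded operator norm, and $\Sigma\mu=a^2\mu$ for a constant $a>0$. Finally $\varepsilon=\varepsilon_0\|\mu\|_p$ for a constant $\varepsilon_0>0$.

For a classifier $u\in\mathbb R^d$ put $w=\Sigma^{1/2}u$ and
$$\theta(u)=\langle\tilde\mu,u\rangle,\qquad s(u)=|w|,\qquad \gamma(u)=\|\mu\|_p\|u\|_q,\qquad r(u)=|u|.$$
Then $w=P^\perp w+a\theta(u)\tilde\mu$.

### 2.2 Adversarial training and its two regimes

By Hölder's inequality, the worst margin of $u$ on a perturbation of the $i$th point is
$$m_i(u)=y_i\langle x_i,u\rangle-\varepsilon\|u\|_q=b_n(u)+(Zw)_i,\qquad b_n(u)=|\mu|\theta(u)-\varepsilon_0\gamma(u).$$
Here $Z$ is an $n\times d$ standard Gaussian matrix. The data are *$(\varepsilon,q)$-separable* if some $u$ has all $m_i(u)>0$. The estimators in the separable and non-separable regimes are
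$$\tilde u=\arg\min\{|u|^2:\ \min_i m_i(u)\ge1\},\qquad \hat u\in\arg\min_u\mathcal L(u),\quad \mathcal L(u)=\frac1n\sum_i\ell(m_i(u)).$$
The loss $\ell:\mathbb R\to[0,\infty)$ is convex and nonincreasing, and is normalized so that $\inf\ell=0$. We assume $\ell(t)>0$ for $t<0$, since otherwise every small $u$ is a minimizer. The logistic, exponential and hinge losses qualify.

### 2.3 Standard and robust accuracies

On a fresh sample, $y\langle x,u\rangle\sim\mathsf N(|\mu|\theta(u),s(u)^2)$. The accuracies of $u\neq0$ on clean and on adversarially perturbed inputs are therefore
$$\mathsf{SA}(u)=\Phi\big(|\mu|\theta(u)/s(u)\big),\qquad \mathsf{RA}(u)=\Phi\big(b_n(u)/s(u)\big).\tag{2.1}$$

## 3 Main results

### 3.1 The separability threshold

Let
$$\mathcal S(\alpha,\theta)=\{z\perp\mu:\ |z|\le\alpha,\ \varepsilon_0\gamma(\Sigma^{-1/2}z+\theta\tilde\mu)\le1\}.$$
Its spherical width is $\Omega_n(\alpha,\theta)=\mathbb E\sup_{z\in\mathcal S(\alpha,\theta)}\langle z,e\rangle$, where $e$ is uniform on the unit sphere and $\sup\emptyset=-\infty$. Put $\Omega=\limsup\Omega_n$ and
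$$\delta_*=\sup_{\alpha\ge0,\ \theta}\ \frac{\Omega(\alpha,\theta)_+^2}{\mathbb E\big(1-V\theta+\sqrt{\alpha^2+a^2\theta^2}\,g\big)_+^2}.$$

**Theorem 3.1.** *Suppose $\Omega_n$ converges pointwise. With high probability, the data are $(\varepsilon,q)$-separable if $\delta<\delta_*$, and are not if $\delta>\delta_*$.*

### 3.2 Accuracies in the separable regime

For the rest of this section $q<\infty$; the case $q=\infty$ is in Section 4. Define
$$e_A(y;\lambda)=\min_u\ \tfrac12(y-u)^{\mathsf T}A(y-u)+\lambda\gamma(u)^q.$$

**Assumption 2** ([JS22, Assumption 6]). The spectral distribution of $\Sigma$ converges to a law $\rho$, with Stieltjes transform $S_\rho(z)=\int(z-t)^{-1}\rho(dt)$. The following limits exist in probability:
$$\mathsf F(c_0,c_1;k,\lambda)=\lim e_{I+k\Sigma}\Big((I+k\Sigma)^{-1}\Big\{\frac{c_0}{2\sqrt n}\Sigma^{1/2}P^\perp h-\frac{c_1}2\tilde\mu\Big\};\lambda\Big),\qquad h\sim\mathsf N(0,I_d).$$

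Consider
$$\min_{\alpha,\gamma\ge0,\ \theta}\ \ \max_{\beta,\lambda,\eta\ge0,\ \tilde\eta}D_{\rm s},\tag{3.1}$$
$$\begin{aligned}D_{\rm s}={}&2\mathsf F\Big(\beta,\tilde\eta;\frac{\eta}{2\alpha},\frac{\lambda}{q\gamma^{q-1}}\Big)-\frac{\beta^2\alpha}{2\delta\eta}\Big(1+\frac{2\alpha}\eta S_\rho\Big(-\frac{2\alpha}\eta\Big)\Big)-\frac{\tilde\eta^2}{4(1+\frac{\eta}{2\alpha}a^2)}\\&-\frac{2\lambda\gamma}q-\frac{\eta\alpha}2-\tilde\eta\theta+\beta\,\|(1+\varepsilon_0\gamma-V\theta+\alpha g)_+\|.\end{aligned}$$

The following conventions apply to (3.1) and to (3.2) below.

- By concavity, extrema over $\beta,\lambda,\eta,\tau_h$ may be computed over positive values.
- Vanishing denominators $\alpha,\gamma,\tau_g$ are understood as limits from the right, in that order. The value at $\beta=\tau_h=0$ is the limit along $\beta=\tau_h\downarrow0$.
- A problem *has a bounded solution* if its value is finite and both the outer minimum and the inner maximum are attained at some finite point.

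**Theorem 3.2.** *Let Assumption 2 hold. Suppose that (3.1) has finite value, which is the case whenever $\delta<\delta_*$ and $\Sigma^{-1}$ has bounded operator norm.*

*(a) Problem (3.1) is convex-concave and has a bounded solution. The minimizer $(\alpha_*,\gamma_*,\theta_*)$ is unique, and $\alpha_*>0$.*

*(b) With high probability $\tilde u$ exists. In probability, $\theta(\tilde u)\to\theta_*$, $|\Sigma^{1/2}\tilde u|\to\alpha_*$ and $\gamma(\tilde u)\to\gamma_*$.*

*(c) In probability, $\mathsf{SA}(\tilde u)\to\Phi(V\theta_*/\alpha_*)$ and $\mathsf{RA}(\tilde u)\to\Phi((V\theta_*-\varepsilon_0\gamma_*)/\alpha_*)$.*

### 3.3 Accuracies in the non-separable regime

**Assumption 3** ([JS22, Assumption 7]). The limits $\mathsf E(c_0,c_1;\lambda)=\lim e_\Sigma\big(\frac{c_0}{\sqrt n}\Sigma^{-1/2}h-c_1\tilde\mu;\lambda\big)$ exist in probability.

Let $L(s,b,\tau)=\mathbb E\min_t\{\ell(t)+(b+sg-t)^2/(2\tau)\}$ and consider
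$$\min_{\alpha,\gamma,\tau_g\ge0,\ \theta}\ \ \max_{\beta,\tau_h\ge0}D_{\rm ns},\tag{3.2}$$
$$\begin{aligned}D_{\rm ns}={}&\frac{\beta\tau_g}2+L\Big(\sqrt{\alpha^2+a^2\theta^2},\,V\theta-\varepsilon_0\gamma,\,\frac{\tau_g}\beta\Big)\\&-\inf_{\lambda\ge0,\ \nu}\Big[\frac\alpha{\tau_h}\Big\{\frac{\beta^2}{2\delta}+\lambda\Big(\frac{\gamma\tau_h}\alpha\Big)^q+\frac{\nu^2}2-\mathsf E\Big(\beta,\frac{\tau_h\theta}\alpha+\frac\nu a;\lambda\Big)\Big\}+\frac{\alpha\tau_h}2\Big].\end{aligned}$$

**Theorem 3.3.** *Let Assumption 3 hold and let $\delta>\delta_*$.*

*(a) Problem (3.2) is convex-concave and has a bounded solution. The components $(\alpha_*,\gamma_*,\theta_*)$ are unique.*

*(b) With high probability $\mathcal L$ has a minimizer. For any choice of minimizers, $\theta(\hat u)\to\theta_*$, $|P^\perp\Sigma^{1/2}\hat u|\to\alpha_*$ and $\gamma(\hat u)\to\gamma_*$ in probability.*

*(c) If $s_*=\sqrt{\alpha_*^2+a^2\theta_*^2}$ is nonzero, then $\mathsf{SA}(\hat u)\to\Phi(V\theta_*/s_*)$ and $\mathsf{RA}(\hat u)\to\Phi((V\theta_*-\varepsilon_0\gamma_*)/s_*)$ in probability.*

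**Remark 3.4** (Comparison with the printed statements).

1. The threshold is printed in [JS22] with a minimum. It must be a supremum, as in their Examples 1 and 2. Their Section 6 also prints $|z|=\alpha$ in the set $\mathcal S$; we keep the convex form of their Section 4.
2. Part (b) of their anisotropic theorems omits $\Sigma^{1/2}$. The factor is present in their proofs and is required by (c). The formulas in Theorem 3.3(c) are undefined when $s_*=0$.
3. Finiteness of (3.1) is part of the conclusion of their Theorem 6.3, so Theorem 3.2 covers every case in which that conclusion holds. It can fail. Take $\mu=e_1$, $q=4$ and $\Sigma=\mathrm{diag}(1,\sigma^2,\dots,\sigma^2)$ with $\sigma=1/\log n$. Then $\Omega(\alpha,0)=\alpha$, so $\delta_*\ge2$. But the cone of Section A.1 lies in $\{\omega\le0\}$, so program $(\mathrm P_{\rm s})$ below is infeasible and (3.1) equals $+\infty$.
4. For $\varepsilon_0=0$, raising $\gamma$ costs nothing, so $\gamma_*$ cannot be unique. The theorems then hold with $\gamma$ and $\lambda$ deleted. Indeed, we use only that $\gamma(\cdot)$ is a seminorm with $\gamma(\tilde\mu)=O(\sqrt d)$, so one may take $\gamma(\cdot)\equiv0$ and $\varepsilon_0=1$.

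## 4 Results for special cases

Let $\Sigma=I$, and suppose that the empirical law of the entries of $\sqrt d\mu$ converges to that of a variable $M$. As in the proofs of [JS22], this is understood to include convergence of moments: $|\mu|\to\sigma_{M,2}$ and $d^{1/2-1/p}\|\mu\|_p\to\sigma_{M,p}$, where $\sigma_{M,p}$ is the $L^p$ norm of $M$. With $g$ independent of $M$, put
$$J_q(x;\lambda)=\min_t\tfrac12(x-t)^2+\lambda|t|^q,\qquad \mathcal J(c_0,c_1;\lambda)=\mathbb EJ_q\Big(\frac{c_0g}{\sqrt\delta}-\frac{c_1M}{\sigma_{M,2}};\lambda\sigma_{M,p}^q\Big).$$

**Corollary 4.1** ([JS22, Theorems 4.3 and 4.5]). *For $q<\infty$, the conclusions of Theorem 3.2 hold if $\delta<\delta_*$ and those of Theorem 3.3 hold if $\delta>\delta_*$. Here $a=1$, $V=\sigma_{M,2}$, $S_\rho(z)=1/(z-1)$, and*
$$\mathsf E=\mathcal J,\qquad \mathsf F(c_0,c_1;k,\lambda)=(1+k)^{-1}\mathcal J\big(c_0/2,c_1/2;\lambda(1+k)^{1-q}\big).$$

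For $q=\infty$ put $f(c_0,c_1;t)=\frac12\mathbb E\big(\big|\frac{c_0g}{\sqrt\delta}-\frac{c_1M}{\sigma_{M,2}}\big|-\frac t{\sigma_{M,1}}\big)_+^2$.

**Corollary 4.2** ([JS22, Theorem 5.2(b),(c)]). *The same holds for $q=\infty$ after the following changes. Delete the terms linear in $\lambda$. Replace the $\mathsf E$ term by $f(\beta,\frac{\tau_h\theta}\alpha+\nu;\frac{\gamma\tau_h}\alpha)$. Replace the term $2\mathsf F$ by $f(\beta,\tilde\eta;2\gamma(1+k))/(2+2k)$, where $k=\eta/(2\alpha)$.*

## 5 Proof sketch

**Step I: A limit cone.** For each $u$, record $\theta,s,\gamma,r$ and its correlation $\omega$ with an independent Gaussian vector. By concentration, the attainable records converge along subsequences to a deterministic convex cone $C$.

**Step II: Comparison with the data.** A fixed classifier has Gaussian margins $b+sg$. Gordon's inequality shows that choosing the classifier after seeing the data moves the margins by at most $\omega$ in $L^2$. The same inequality, with its indices exchanged, shows that for convex objectives this freedom can be fully used.

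**Step III: Convex programs on the cone.** Each training problem thus becomes a convex program on $C$. Its solution is unique, essentially because averaging two non-parallel classifiers strictly shortens their Euclidean norm.

**Step IV: The scalar formulas.** Expanding a square shows that $D_{\rm s}$ and $D_{\rm ns}$ are Lagrangians of these programs. Since they do not depend on the subsequence, neither do the limits.

## 6 Discussion

The $\ell_q$ norm enters Steps I–III only as a seminorm. Assumptions 2 and 3 serve only to name the limit, in Step IV. The argument is by compactness and gives no rate of convergence. We neither use nor reprove the closed-form evaluations in [JS22] of the width and of the case $p=2$, or their proposition on gradient descent.

## References

- [BK23] P. C. Bellec, T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
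- [G85] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50 (1985).
- [HR22] Q. Han, H. Ren. Gaussian random projections of convex cones: approximate kinematic formulae and applications. arXiv:2212.05545.
- [JS22] A. Javanmard, M. Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. *Ann. Statist.* 50 (2022). Numbering follows arXiv:2010.11213.
- [KB25] T. Koriyama, P. C. Bellec. Phase transitions for the existence of unregularized M-estimators in single index models. arXiv:2501.03163.
- [MMS+18] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR 2018.
- [MRSY19] A. Montanari, F. Ruan, Y. Sohn, J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544.
- [MZ22] A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.
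- [R70] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- [RW98] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
- [S13] M. Stojnic. Meshes that trap random subspaces. arXiv:1304.0003.
- [TOH15] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT 2015.
- [TPT20] H. Taheri, R. Pedarsani, C. Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275.
- [VTLK24] M. Vilucchio, N. Tsilivis, B. Loureiro, J. Kempe. On the geometry of regularization in adversarial training. arXiv:2410.16073.
- [ZKS+22] L. Zhou, F. Koehler, P. Sur, D. J. Sutherland, N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. NeurIPS 2022.

## A Proofs of the main results

It suffices to prove each limit along a further subsequence of an arbitrary subsequence, so we pass to subsequences freely. In particular, by Borel–Cantelli, countably many events of high probability may each be assumed to hold almost surely for all large $n$.

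### A.1 The limit cone

Let $h\sim\mathsf N(0,I_d)$ be independent of the data, and put
$$\pi_h(u)=\big(\theta(u),\,s(u),\,\gamma(u),\,r(u),\,\langle h,w\rangle/\sqrt n\big).$$
**The coordinate $r$ is kept only for Theorem 3.2. For the other two theorems it is deleted throughout.**

For points $\pi=(\theta,s,\gamma,r,\omega)$, say that $\pi'$ *improves* $\pi$, written $\pi'\preceq\pi$, if
$$\theta'=\theta,\quad s'\le s,\quad\gamma'\le\gamma,\quad r'\le r,\quad\omega'\ge\omega.$$
The map $\pi_h$ is positively homogeneous, and $\pi_h(u+u')\preceq\pi_h(u)+\pi_h(u')$. Hence
$$C_n=\{\pi:\ \pi_h(u)\preceq\pi\text{ for some }u\}$$
is a closed convex cone.

**Lemma A.1.** *Along a subsequence, there is a deterministic closed convex cone $C$ which almost surely is both the set of limits and the set of limit points of sequences $\pi_n\in C_n$.*

*Proof.* The point of $C_n$ nearest to $\pi$ has norm at most $|\pi|$, so it comes from a vector with $|w|\le|\pi|$. Hence $\operatorname{dist}(\pi,C_n)$ is $|\pi|/\sqrt n$-Lipschitz in $h$. By Gaussian concentration, it differs from its mean by $o(1)$ almost surely.

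The distance is also 1-Lipschitz in $\pi$ and vanishes at $0$. So the previous statement holds for all $\pi$ simultaneously, and by Arzelà–Ascoli the means converge along a subsequence. Let $C$ be the zero set of the limit. ∎

If $\pi\in C$ and $\pi\preceq\pi'$, then $\pi'\in C$. Since $|h|^2/n\to1/\delta$ and $\langle h,\tilde\mu\rangle/\sqrt n\to0$, points of $C$ satisfy
$$s,\gamma,r\ge0,\qquad a^2\theta^2+\delta\omega_+^2\le s^2,\qquad |\theta|+\omega_+=O(r).\tag{A.1}$$

Call $\pi\in C$ *efficient* if no other point of $C$ improves it. The origin is efficient, and so are positive multiples of efficient points. Every $\pi\in C$ is improved by an efficient point: minimize $s+\gamma+r-\omega$ over the compact set of its improvements in $C$.

For efficient $\pi$,
$$\pi_h(u_n)\preceq\pi_n\to\pi\quad\Longrightarrow\quad\pi_h(u_n)\to\pi.\tag{A.2}$$
Indeed, $\pi_h(u_n)$ is bounded, and its limit points lie in $C$ and improve $\pi$. Such a sequence $u_n$, depending only on $h$, exists by Lemma A.1. We say that it *realizes* $\pi$.

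**Lemma A.2.** *A convex set of efficient points lies on a single ray.*

*Proof.* Let $N$ denote the coordinate $r$ if it is present, and $s$ otherwise. Then $N(\cdot)$ is a Euclidean norm. Every coordinate of $\pi_h$ except $\gamma$ is Lipschitz with respect to it, uniformly in $n$. In particular a nonzero efficient point has $N>0$, since otherwise the origin improves it.

Let $\pi,\pi'$ be nonzero points of the set, realized by $u_n,u_n'$. Their sum is efficient, so (A.2) gives $N(u_n+u_n')\to N+N'$. Expanding the square yields $N(u_n/N-u_n'/N')\to0$. Thus $\pi/N$ and $\pi'/N'$ can differ only in $\gamma$. Both are efficient, so they are equal. ∎

### A.2 Comparison with the data

We use the following form of Gordon's inequality. It is proved in [G85] for finite index sets and extends to compact ones by approximation.

> Let $X_{ij},Y_{ij}$ be continuous Gaussian processes with equal means on a product of two compact metric spaces. Suppose $\operatorname{Cov}(X_{ij},X_{i'j'})\ge\operatorname{Cov}(Y_{ij},Y_{i'j'})$, with equality when $i=i'$. Then $\min_i\max_jX_{ij}$ stochastically dominates $\min_i\max_jY_{ij}$.

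Let $\mathbf g=(g_1,\dots,g_n)$ be standard Gaussian and independent of $h$.

**Lemma A.3.** *For a closed set $A\subset\mathbb R^d\times\mathbb R^n$, define the events*
$$\mathcal E=\{\exists(w,\xi)\in A:\ Zw=\xi\},\qquad\mathcal E'=\{\exists(w,\xi)\in A:\ \big|\xi-|w|\mathbf g\big|\le\langle h,w\rangle\}.$$
*Then $\mathbb P(\mathcal E)\le2\mathbb P(\mathcal E')$. If $A$ is convex, then also $\mathbb P(\mathcal E^c)\le2\mathbb P(\mathcal E'^c)$.*

*Proof.* Intersecting with growing balls, we may assume that $A$ is compact and nonempty. Let $\zeta$ be an independent standard normal variable. For unit vectors $e\in\mathbb R^n$ put
$$X=\langle e,Zw-\xi\rangle+\zeta|w|,\qquad Y=\langle e,|w|\mathbf g-\xi\rangle+\langle h,w\rangle.$$
The covariance of $X$ exceeds that of $Y$ by $(1-\langle e,e'\rangle)(|w||w'|-\langle w,w'\rangle)\ge0$. This vanishes if $e=e'$ or $w=w'$, so Gordon's inequality applies in both orders.

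On $\mathcal E\cap\{\zeta\le0\}$ we have $\min_A\max_eX\le0$. The event $\min_A\max_eY\le0$ is $\mathcal E'$ with $-h$ in place of $h$. This proves the first claim.

If $A$ is convex, then on $\mathcal E^c$ a hyperplane strictly separates $0$ from $\{Zw-\xi:(w,\xi)\in A\}$. So $\min_e\max_AX<0$ on $\mathcal E^c\cap\{\zeta\le0\}$, whereas $\min_e\max_AY\ge0$ on $\mathcal E'$. This proves the second claim. ∎

For $\xi\in\mathbb R^n$, let $\xi^\uparrow\in L^2$ be the nondecreasing function of $g$ whose law is the empirical law of $\xi$. Sorting is a contraction: $\|\xi^\uparrow-\xi'^\uparrow\|\le|\xi-\xi'|/\sqrt n$. By the law of large numbers, $\|\mathbf g^\uparrow-g\|\to0$ in probability. Define
$$\hat\omega(u)=\|(Zw)^\uparrow-s(u)g\|=\|m(u)^\uparrow-b_n(u)-s(u)g\|,$$
and let $\hat\pi(u)$ be $\pi_h(u)$ with its last coordinate replaced by $\hat\omega(u)$. With high probability $Z$ has operator norm $O(\sqrt n)$, so $\hat\omega(u)=O(s(u))$ uniformly in $u$.

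For a point $\pi$ we always write $b=V\theta-\varepsilon_0\gamma$.

**Proposition A.4.**

*(i) Almost surely, for every sequence $u_n$, all limit points of $\hat\pi(u_n)$ lie in $C$.*

*(ii) Let $\pi\in C$ be efficient, and let $\varphi:\mathbb R\to[0,\infty]$ be convex, nonincreasing and lower semicontinuous. Let $v\in L^2$ satisfy $\|v-b-sg\|<\omega$ and $\mathbb E\varphi(v)<\infty$. For each $\kappa>0$, with high probability some $u$ satisfies*
$$\frac1n\sum_i\varphi(m_i(u))\le\mathbb E\varphi(v)+\kappa,\quad s(u)\le s+\kappa,\quad\gamma(u)\le\gamma+\kappa,\quad r(u)\le r+\kappa.\tag{A.3}$$

*Proof.* (i) Let $B$ be a closed ball disjoint from $C$. Almost surely $\liminf\operatorname{dist}(B,C_n)>0$. Apply Lemma A.3 to
$$A=\{(w,\xi):\ (\theta(u),s(u),\gamma(u),r(u),\|\xi^\uparrow-s(u)g\|)\in B\}.$$
On $\mathcal E'$, some pair in $A$ satisfies
$$\|\xi^\uparrow-s(u)g\|\le\langle h,w\rangle/\sqrt n+s(u)\|\mathbf g^\uparrow-g\|,$$
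so that $\operatorname{dist}(B,C_n)=O(\|\mathbf g^\uparrow-g\|)$. Hence $\mathbb P(\mathcal E')\to0$, and with high probability no $\hat\pi(u)$ lies in $B$. The interiors of countably many such balls cover the complement of $C$.

(ii) Let $A$ consist of the pairs $(w,\xi)$ that satisfy (A.3) with $b_n(u)+\xi_i$ in place of $m_i(u)$. This set is closed, and it is convex because $b_n$ is concave. Let $u_n$ realize $\pi$, and put $w_n=\Sigma^{1/2}u_n$ and $\xi_i=v(g_i)-b_n(u_n)$. By the law of large numbers, $(w_n,\xi)\in A$ with high probability, and
$$\big|\xi-|w_n|\mathbf g\big|/\sqrt n\ \to\ \|v-b-sg\|\ <\ \omega=\lim\langle h,w_n\rangle/\sqrt n.$$
Thus $\mathbb P(\mathcal E')\to1$, and therefore $\mathbb P(\mathcal E)\to1$. ∎

We record what this says about hard margins. Let
$$G_c(\pi)=G_c(\theta,s,\gamma)=\|(c-b-sg)_+\|,$$
the distance from $b+sg$ to $\{v\in L^2:v\ge c\}$. It is convex in $\pi$, and $G_1(t\pi)=tG_{1/t}(\pi)$ for $t>0$. Where $s>0$, it is smooth with positive derivatives in $c$, $s$ and $\gamma$. By the definition of $\hat\omega$,
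$$\min_im_i(u)\ge c\quad\Longrightarrow\quad\|(c-b_n(u)-s(u)g)_+\|\le\hat\omega(u).\tag{A.4}$$

Conversely, for each $\kappa>0$,
$$\pi\in C,\ G_1(\pi)<\omega\quad\Longrightarrow\quad\text{with high probability }\exists u:\ \min_im_i(u)\ge1,\ r(u)\le r+\kappa.\tag{A.5}$$
To see this, improve $\pi$ to an efficient point. Then apply (ii) with $v=\max(1,b+sg)$, and with $\varphi=0$ on $[1,\infty)$ and $\varphi=\infty$ elsewhere.

### A.3 Proof of Theorem 3.1

**Lemma A.5.**

*(a) If $\delta>\delta_*$ and $r$ is deleted, then $\omega<G_0(\pi)$ for every nonzero $\pi\in C$.*

*(b) Suppose $\delta<\delta_*$, and that either $r$ is deleted or $\Sigma^{-1}$ is bounded. Then for some choice of the subsequence, $C$ contains a point with $G_1(\pi)<\omega$. If $\Omega_n$ converges, every choice works.*

*Proof.* The denominator in $\delta_*$ is $G_0(\theta,\sqrt{\alpha^2+a^2\theta^2},1/\varepsilon_0)^2$. For nonempty $\mathcal S(\alpha,\theta)$, the maximum of $\langle h,z\rangle$ over it is $\alpha$-Lipschitz in $h$ and has mean $\Omega_n(\alpha,\theta)\mathbb E|h|$. By concentration and a union bound, for fixed $\alpha$, almost surely
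$$\max_{z\in\mathcal S(\alpha,\theta)}\langle h,z\rangle/\sqrt n=\Omega_n(\alpha,\theta)/\sqrt\delta+o(1),\tag{A.6}$$
uniformly over any $O(n)$ prescribed values of $\theta$.

(b) Choose $(\alpha,\theta)$ at which the ratio defining $\delta_*$ exceeds $\delta$, and a subsequence along which $\Omega_n(\alpha,\theta)\to\Omega(\alpha,\theta)$. Take $u=\Sigma^{-1/2}z+\theta\tilde\mu$, with $z$ the maximizer in (A.6). In the limit this gives $\pi\in C$ with $G_0(\pi)<\omega$. Then $G_1(t\pi)<t\omega$ for large $t$.

(a) First let $\pi\in C$ have $\varepsilon_0\gamma<1$, and take $\pi_h(u_n)\preceq\pi_n\to\pi$. Adding a vector $O(1/n)\tilde\mu$ to $u_n$, we may assume $\theta_n:=\theta(u_n)\in\frac1n\mathbb Z$. This changes $\pi_h(u_n)$ by $o(1)$, because $\gamma(\tilde\mu)\le\sqrt d|\mu|$.

Fix $\alpha>\sqrt{s^2-a^2\theta^2}$ and $t\in(0,1)$. For large $n$ we have $P^\perp w_n\in\mathcal S(\alpha,\theta_n)$. The function $\Omega_n(\alpha,\cdot)$ is even and concave, since the constraints on $(z,\theta)$ are symmetric and convex. It is therefore nonincreasing in $|\theta|$, and (A.6) gives
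$$\sqrt\delta\,\omega\le\liminf\Omega_n(\alpha,\theta_n)\le\Omega(\alpha,t\theta).$$
Use the definition of $\delta_*$, then let $t\uparrow1$ and $\alpha\downarrow\sqrt{s^2-a^2\theta^2}$. We obtain $\omega\le\sqrt{\delta_*/\delta}\,G_0(\theta,s,1/\varepsilon_0)$.

For arbitrary $\pi\in C$, apply this to $\pi/(\varepsilon_0\gamma+\kappa)$ and let $\kappa\downarrow0$. By homogeneity, $\omega\le\sqrt{\delta_*/\delta}\,G_0(\pi)$. This proves (a) if $G_0(\pi)>0$. If $G_0(\pi)=0$, then $s=\theta=\gamma=0$, and $\pi\ne0$ forces $\omega<0$. ∎

If $\delta<\delta_*$, separability follows from Lemma A.5(b) and (A.5).

If $\delta>\delta_*$, suppose that separators $u_n$ exist for infinitely many $n$, and normalize them by $s(u_n)+\gamma(u_n)=1$. By Proposition A.4(i) and (A.4), a limit point of $\hat\pi(u_n)$ is a nonzero $\pi\in C$ with $G_0(\pi)\le\omega$. This contradicts Lemma A.5(a), and Theorem 3.1 is proved. ∎

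### A.4 The separable regime

Consider the program
$$\min\{r^2:\ \pi\in C,\ G_1(\pi)\le\omega\}.\tag{$\mathrm P_{\rm s}$}$$

**Proposition A.6.** *If $(\mathrm P_{\rm s})$ is feasible, then it has a unique solution $\pi_*$, with $s_*>0$, and $\hat\pi(\tilde u)\to\pi_*$.*

*Proof. Existence.* We have $G_1\ge1-b$ and $G_1\ge s/\sqrt2-|1-b|$. On the feasible set, a bound on $r$ bounds $\theta$ and $\omega$ by (A.1). It then bounds $\gamma$ and $s$ by these two inequalities, so a solution exists. Every feasible point has $r,s>0$, since otherwise $\theta=0$ and $\omega\le0<1\le G_1$.

*Uniqueness.* At a solution $G_1=\omega$, or else a smaller multiple would be feasible. An improvement of a solution is again a solution, so it too has $G_1=\omega$. By strict monotonicity of $G_1$, it is the same point. Thus the solutions form a convex set of efficient points. They lie on one ray by Lemma A.2 and share the same $r$, so they coincide.

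*Convergence.* For $t>1$ we have $G_1(t\pi_*)=tG_{1/t}(\pi_*)<t\omega_*$. By (A.5), $\tilde u$ exists for large $n$ and $\limsup r(\tilde u)\le r_*$. Hence $\theta(\tilde u)$, $s(\tilde u)$ and $\hat\omega(\tilde u)$ are bounded, and so is $\gamma(\tilde u)$ by (A.4). By Proposition A.4(i) and (A.4), every limit point of $\hat\pi(\tilde u)$ is feasible. It has $r\le r_*$, so it is $\pi_*$. ∎

### A.5 The non-separable regime

Define
$$R(\pi)=R(b,s,\omega)=\inf\{\mathbb E\ell(v):\ v\in L^2,\ \|v-b-sg\|\le\omega\},$$
and consider the program
$$\min\{R(\pi):\ \pi\in C\}.\tag{$\mathrm P_{\rm ns}$}$$
Taking $v=m(u)^\uparrow$ shows that
$$\mathcal L(u)\ge R\big(b_n(u),s(u),\hat\omega(u)\big).\tag{A.7}$$
The next lemma is proved in Section C.1.

**Lemma A.7.** *The function $R$ is convex and lower semicontinuous. It is finite for $\omega>0$, and the infimum is attained for $\omega\ge0$. Raising $b$, raising $\omega$, or lowering $s$ within $[0,\infty)$ does not increase $R$.*

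*At a point where $0<R<\infty$, each of these changes strictly decreases $R$. At such a point every optimal $v$ has $\|v-b-sg\|=\omega$, and if $s>0$ its law has support $\mathbb R$.*

**Proposition A.8.** *If $\delta>\delta_*$, then $(\mathrm P_{\rm ns})$ has a unique solution $\pi_*$. For large $n$ the function $\mathcal L$ has minimizers, and $\hat\pi(\hat u)\to\pi_*$ for any choice of them.*

*Proof.* By Lemma A.5(a), for nonzero $\pi\in C$ the ball $\|v-b-sg\|\le\omega$ contains no nonnegative $v$. In particular $R(\pi)>0$.

*Existence.* The set $\{\pi\in C:R(\pi)\le\ell(0)\}$ is closed and convex and contains $0$. Suppose it is unbounded, so that it contains a ray $\{t\pi:t\ge0\}$ with $\pi\ne0$. Then the ball of $\pi$ contains elements $v_t$ with $\mathbb E\ell(tv_t)\le\ell(0)$. Since $\ell$ grows at least linearly at $-\infty$, we get $\mathbb E(-v_t)_+\to0$ as $t\to\infty$. A weak limit point of $v_t$ is then a nonnegative element of the ball, a contradiction. So the set is compact and the minimum $R_*\le\ell(0)$ is attained.

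*Uniqueness.* Solutions are efficient by Lemma A.7, so they lie on one ray by Lemma A.2. If there is more than one, there are solutions $\pi$ and $t\pi$ with $t>1$ and $s>0$. Let $v$ and $v'$ be optimal for them.

Then $(v+v')/2$ is optimal for their midpoint, so it lies on the boundary of its ball. Equality in the triangle inequality gives $v'=tv$. Equality in the convexity of $\ell$ shows that $\ell$ is almost surely affine between $v$ and $tv$. Since $v$ has full support, $\ell$ is affine on $(0,\infty)$, and hence zero there. This contradicts $0<R(\pi)\le\ell(0)$.

*A competitor.* We find $u_n^0$ with $\limsup\mathcal L(u_n^0)\le R_*$ and $\limsup(s+\gamma)(u_n^0)\le s_*+\gamma_*$. By a diagonal argument, it suffices to achieve this up to an arbitrarily small error.

- If $\omega_*>0$, use Proposition A.4(ii) and the continuity of $R$ on $\{\omega>0\}$.
- If $\pi_*=0$, take $u_n^0=0$.
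- Otherwise $\omega_*=0<s_*$. Let $u_n$ realize $\pi_*$, rescaled so that $s(u_n)=s_*$. It is independent of $Z$, so its margins are $b_n(u_n)+s_*g_i'$ with $g_i'$ i.i.d. standard normal. For $t\in(0,1)$, convexity gives
$$\mathcal L(tu_n)\le\frac tn\sum_i\ell(b_*+s_*g_i')+(1-t)\,\ell\Big(\frac{t(b_n(u_n)-b_*)}{1-t}\Big)\to tR_*+(1-t)\ell(0).$$
Take $t$ close to 1.

*Convergence.* Put $K=s_*+\gamma_*+1$. Suppose that $\mathcal L(u_n)\le\mathcal L(u_n^0)$ and $(s+\gamma)(u_n)\le K$ for infinitely many $n$. By Proposition A.4(i), (A.7) and lower semicontinuity, every limit point of $\hat\pi(u_n)$ solves $(\mathrm P_{\rm ns})$. Thus $\hat\pi(u_n)\to\pi_*$.

It follows that for large $n$ the closed convex set $\{\mathcal L\le\mathcal L(u_n^0)\}$ misses the sphere $\{s+\gamma=K\}$. It contains $u_n^0$, so it lies inside that sphere. Therefore minimizers exist, and the previous paragraph applies to them. ∎

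### A.6 The scalar problems: proof of Theorems 3.2 and 3.3

We use a standard form of Lagrange duality, proved in Section C.2.

**Lemma A.9.** *On a closed convex subset of a Euclidean space, let $f_0$ be convex and lower semicontinuous with values in $(-\infty,\infty]$, and let $f_1,\dots,f_j$ be convex and continuous. Suppose that $f_0+\sum\lambda_if_i$ has bounded sublevel sets for some $\lambda>0$. Then*
$$\sup_{\lambda>0}\ \inf\Big(f_0+\sum\lambda_if_i\Big)=\min\{f_0:\ f_1,\dots,f_j\le0\},\qquad\min\emptyset=\infty.$$

An affine equality with a real multiplier counts as two inequalities. In each application below, the sublevel sets are bounded by (A.1).

For $k,\lambda,\beta>0$ and real $\nu$, put
$$\Psi(k,\lambda,\nu,\beta)=\min_{\pi\in C}\{r^2+ks^2+\lambda\gamma^q+\nu\theta-\beta\omega\},$$
omitting $r^2$ when $r$ is deleted. The same minimum over $C_n$ has bounded minimizers, so it converges to $\Psi$ by Lemma A.1. It also equals the minimum over the points $\pi_h(u)$. The substitution $(u,h)\to(-u,-h)$ shows that $\Psi$ is even in $\nu$.

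Expanding the square in $e_A$ now gives, with and without $r$ respectively,
$$2\mathsf F(c_0,c_1;k,\lambda)=\Psi(k,2\lambda,c_1,c_0)+\frac{c_0^2}{4\delta}\int\frac{t\,\rho(dt)}{1+kt}+\frac{c_1^2}{4(1+ka^2)},\tag{A.8}$$
$$\mathsf E(c_0,c_1;\lambda)=\Psi\big(\tfrac12,\lambda,-a^2c_1,c_0\big)+\frac{c_0^2}{2\delta}+\frac{a^2c_1^2}2.\tag{A.9}$$
Here we used $\langle h,\tilde\mu\rangle/\sqrt n\to0$, and the law of large numbers for the terms not involving $u$. The integral equals $k^{-1}(1+k^{-1}S_\rho(-k^{-1}))$.

In the formulas below, a fraction with zero denominator is $0$ if its numerator vanishes and $\infty$ otherwise. By compactness of sublevel sets, this agrees with the limits prescribed in Section 3.2.

**Proof of Theorem 3.2.** Insert (A.8) in $D_{\rm s}$. The last two terms of (A.8) cancel, leaving
$$D_{\rm s}=\min_{\pi'\in C}\Big\{r'^2+\tilde\eta(\theta'-\theta)+\eta\frac{s'^2-\alpha^2}{2\alpha}+2\lambda\frac{\gamma'^q-\gamma^q}{q\gamma^{q-1}}+\beta\big(G_1(\theta,\alpha,\gamma)-\omega'\big)\Big\}.\tag{A.10}$$
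The expression in braces is affine in the multipliers and jointly convex in $(\pi',\theta,\alpha,\gamma)$. So $D_{\rm s}$ is convex-concave.

By Lemma A.9, the supremum over the multipliers imposes $\theta'=\theta$, $s'\le\alpha$, $\gamma'\le\gamma$ and $\omega'\ge G_1(\theta,\alpha,\gamma)$. It therefore equals
$$\min\{r^2:\ (\theta,\alpha,\gamma,r,\omega)\in C,\ G_1(\theta,\alpha,\gamma)\le\omega\}.$$
Thus (3.1) is $(\mathrm P_{\rm s})$ with $\alpha=s$.

The sufficient condition for finiteness now follows from Lemma A.5(b). Proposition A.6 gives a unique minimizer of (3.1) and the limits in (b). They do not depend on the subsequence, because (3.1) does not. Part (c) follows from (2.1).

It remains to attain the maximum. The point $2\pi_*$ is strictly feasible, so by Slater's theorem $\pi_*$ minimizes $r^2+\beta(G_1-\omega)$ over $C$ for some $\beta\ge0$. We have $\beta>0$ because $r_*>0$. The point $\pi_*$ remains a minimizer when $G_1$ is replaced by its linearization at $\pi_*$.

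Put $(\tilde\eta,\eta,2\lambda)=\beta\nabla G_1(\theta_*,s_*,\gamma_*)$, so that $\eta,\lambda>0$. The two fractions in (A.10) are at least $s'-\alpha$ and $\gamma'-\gamma$. Hence these multipliers give $D_{\rm s}\ge r_*^2$ at $(\alpha_*,\gamma_*,\theta_*)$, and they attain the maximum. ∎

**Proof of Theorem 3.3.** Put $s^2=\alpha^2+a^2\theta^2$, $k=\tau_h/\alpha$ and $c_1=k\theta+\nu/a$. Insert (A.9) in the square bracket of $D_{\rm ns}$, and write the point of $C$ as $k\pi'$. Since $a^2c_1^2-\nu^2=a^2k\theta(2c_1-k\theta)$, the negative of the bracket is
$$\min_{\pi'\in C}\Big\{\frac k2(s'^2-s^2)+\lambda k^{q-1}(\gamma'^q-\gamma^q)-a^2c_1(\theta'-\theta)-\beta\omega'\Big\}.\tag{A.11}$$
By Lemma A.9, the supremum over $(\lambda,\nu)$ imposes $\gamma'\le\gamma$ and $\theta'=\theta$. Minimizing over $v$ pointwise shows that $L(s,b,\tau)=\min_{t\ge0}\{R(b,s,t)+t^2/(2\tau)\}$. Therefore
$$D_{\rm ns}=\min_{\substack{t\ge0\\(\theta,s',\gamma,\omega')\in C}}\Big\{R(b,s,t)+\beta\Big(\frac{t^2+\tau_g^2}{2\tau_g}-\omega'\Big)+\tau_h\frac{s'^2-s^2}{2\alpha}\Big\}.\tag{A.12}$$

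This is concave in $(\beta,\tau_h)$. For convexity, use the coordinate $\alpha'=\sqrt{s'^2-a^2\theta^2}$, so that $s'^2-s^2=\alpha'^2-\alpha^2$. The cone is still convex in this coordinate, because $|P^\perp w|$ is a convex function of $u$. The expression in braces is then jointly convex in all variables other than $\beta,\tau_h$. So $D_{\rm ns}$ is convex in $(\theta,\alpha,\gamma,\tau_g)$.

By Lemma A.9, the supremum over $(\beta,\tau_h)$ imposes $s'\le s$ and $\omega'\ge(t^2+\tau_g^2)/(2\tau_g)$. The best choice of $\tau_g$ is $t$, so
$$\min_{\tau_g}\sup_{\beta,\tau_h}D_{\rm ns}=\min\{R(b,s,t):\ (\theta,s,\gamma,t)\in C\}.$$
Thus (3.2) is $(\mathrm P_{\rm ns})$. Proposition A.8 gives a unique $(\alpha_*,\gamma_*,\theta_*)$ and the limits in (b), again independently of the subsequence. Part (c) follows from (2.1).

It remains to attain the maximum at $(\alpha_*,\gamma_*,\theta_*)$ with $\tau_g=\omega_*$. If $\omega_*=0$, then (A.12) is $R_*$ plus a finite, positively homogeneous function of $(\beta,\tau_h)$. So $\beta=\tau_h=0$ attains the maximum.

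If $\omega_*>0$, then $\alpha_*>0$ by (A.1), and $R$ is finite near $\pi_*$. By the optimality condition for convex programs [R70, Theorem 27.4], $R$ has a subgradient $(z_\theta,z_s,z_\gamma,-\beta)$ at $\pi_*$ whose linear form is minimized over $C$ at $\pi_*$. Lemma A.7 gives $z_s,\beta>0$. With $\tau_h=z_s\alpha_*/s_*$, the expression in braces in (A.12) is at least
$$\big[R(b_*,s_*,t)+\beta t\big]+\big[z_s(s'-s_*)-\beta\omega'\big]\ \ge\ (R_*+\beta\omega_*)-\beta\omega_*=R_*.$$
So this pair $(\beta,\tau_h)$ attains the maximum. ∎

## B Proofs for the special cases

### B.1 Proof of Corollary 4.1

For $\Sigma=I$ the envelope splits over the coordinates:
$$e_I\Big(\frac{c_0h}{\sqrt n}-c_1\tilde\mu;\lambda\Big)=\frac1d\sum_{j=1}^dJ_q\Big(c_0\sqrt{d/n}\,h_j-c_1\sqrt d\,\tilde\mu_j;\ \lambda\big(d^{1/2-1/p}\|\mu\|_p\big)^q\Big).$$
The empirical law of the pairs $(h_j,\sqrt d\mu_j)$ converges in probability to that of $(g,M)$, together with second moments. Since $J_q$ is continuous and $0\le J_q(x;\lambda)\le x^2/2$, the limit is $\mathcal J(c_0,c_1;\lambda)$.

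For $\mathsf F$, rescaling $u$ gives
$$e_{(1+k)I}\big(y/(1+k);\lambda\big)=(1+k)^{-1}e_I\big(y;\lambda(1+k)^{1-q}\big).$$
Replacing $P^\perp h$ by $h$ moves the bounded vector $y$ by $o(1)$, which does not affect the limit. So Assumptions 2 and 3 hold with the stated functions, and Theorems 3.2 and 3.3 apply. ∎

### B.2 Proof of Corollary 4.2

Sections A.1–A.5 allow $q=\infty$. In $e_A$ and in $\Psi$, replace the penalty $\lambda\gamma^q$ by a constraint $\gamma\le t$ with $t>0$. The minimum over $C_n$ still converges to the minimum over $C$, because approximating points can be scaled by a factor tending to one to meet the constraint.

The set $\{\gamma(u)\le t\}$ is a cube, so the computation in Section B.1 now has limit $f(c_0,c_1;t)$. Expanding the square gives (A.10) and (A.11) for the stated objectives, with the $\lambda$ term replaced by the constraint $\gamma'\le\gamma$. The case $\gamma=0$ follows by letting $\gamma\downarrow0$. This is the constraint that the supremum over $\lambda$ imposed, so the rest of Section A.6 is unchanged. ∎

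## C Proofs of technical lemmas

### C.1 Proof of Lemma A.7

The map $v\mapsto\mathbb E\ell(v)$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2$. It is therefore weakly lower semicontinuous. Since the constraint is jointly convex and balls are weakly compact, $R$ is convex, lower semicontinuous and attained. Truncating $b+sg$ from below shows that $R$ is finite for $\omega>0$. Monotonicity in $b$ and $\omega$ is clear, and $R$ is even and convex in $s$.

Now suppose $0<R(b,s,\omega)<\infty$. As $b\to\infty$ or $\omega\to\infty$ we have $R\to0$, by dominated convergence or by taking $v$ to be a large constant. Convexity then makes the decrease in $b$ and in $\omega$ strict. An optimal $v$ at distance $\omega'<\omega$ would give $R(b,s,\omega')=R(b,s,\omega)$, so its distance is $\omega$.

Let $s>0$. If $\omega=0$, then $v=b+sg$ has full support. If $\omega>0$, let $-\lambda<0$ be a subgradient of $R(b,s,\cdot)$ at $\omega$. Then $v$ minimizes $\mathbb E\ell(v')+\lambda\|v'-b-sg\|$ over $v'\in L^2$. Since $t\le(t^2+\omega^2)/(2\omega)$, with equality at $t=\omega$, it also minimizes
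$$\mathbb E\Big[\ell(v')+\frac\lambda{2\omega}(v'-b-sg)^2\Big].$$
So $v$ is the image of $b+sg$ under a proximal map of $\ell$. This map is continuous, and it is onto because $\ell$ is finite. Thus $v$ has full support.

Finally, $\ell$ is not affine and $|\mathbb Ev-b|\le\omega$. Hence $R(b,0,\omega)\le\ell(\mathbb Ev)<\mathbb E\ell(v)=R(b,s,\omega)$. By convexity, lowering $s$ strictly lowers $R$. ∎

### C.2 Proof of Lemma A.9

Let $\phi(y)=\inf\{f_0:\ f_i\le y_i\text{ for all }i\}$, a convex function. Upper bounds on $f_0$ and on $y$ confine the feasible points to a compact set. So the infimum is attained when finite, $\phi>-\infty$, and $\phi$ is lower semicontinuous.

Therefore $\phi(0)=\phi^{**}(0)$ by [R70, Theorem 12.2]. This is the claimed identity with the supremum over $\lambda\ge0$. The dual function is concave and exceeds $-\infty$ at some $\lambda>0$, so positive multipliers give the same supremum. ∎
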